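\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Range}{\operatorname{Range}}

\begin{document}
\title[Optimal pseudoinverse-free randomized methods]
{On the optimal acceleration of pseudoinverse-free randomized methods: Exact complexity and potential theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pseudoinverse-free randomized methods solve a consistent system $Ax=b$ by multiplying residuals with random unbiased estimates of $A^\top$. We determine exactly how far momentum can accelerate them when the sampling noise is separable, as it is for the doubly stochastic Gauss-Seidel method. For each matrix $A$, we minimize over all prescribed stepsizes, batch sizes and momentum terms. The least number of samples needed for root-mean-square accuracy $\varepsilon$ is $(\C+o(1))\log(1/\varepsilon)$, where $\C$ is the value of an explicit extremal problem for planar Green functions. The lower bound $\C\log(1/\varepsilon)$ holds for every $\varepsilon$. When the transpose carries Gaussian noise, the same constant is optimal in high dimension among all algorithms, including adaptive and nonlinear ones. For the doubly stochastic Gauss-Seidel method on Gaussian matrices with $n$ columns, we solve the extremal problem in closed form. For a large condition number $\kappa$ its value is asymptotic to $n^2\kappa\log^2\kappa/(2\pi^2)$, whereas heavy ball momentum needs order $n^2\kappa^2$.
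\end{abstract}

\maketitle

\section{Introduction}

Randomized iterative solvers trade a few accurate matrix-vector products for many inaccurate ones. Examples are the randomized Kaczmarz (RK) method \cite{SV}, its Gaussian variants \cite{GR}, and the \emph{doubly stochastic Gauss-Seidel} (DSGS) method \cite{RHRL}, which samples an equation and an unknown at the same time.

Consider a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},
\end{equation}
of arbitrary rank. Extending work of Du and Sun \cite{DS}, Han and Xie \cite{HX} showed that the methods above are instances of one \emph{pseudoinverse-free} iteration,
\begin{equation}\label{mpfr}
x^{k+1}=x^k-\alpha M_k(Ax^k-b)+\omega(x^k-x^{k-1}).
\end{equation}
Here the $M_k$ are independent copies of a two-sided sketch $M=\|A\|_F^2\,T_1T_2^\top A^\top S_1S_2^\top$ with $\E[M]=A^\top$. They proved that the heavy ball term accelerates the \emph{expected} iterates. Their bound on the mean-square error, however, is best at $\omega=0$. This leaves open how much acceleration a given sampling scheme permits on a given matrix, and which form of momentum achieves it.

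{\bf Polynomial acceleration.}
Without sampling, the answer is classical. The residual of a momentum method is $Q(AA^\top)(Ax^0-b)$ for a polynomial $Q$ with $Q(0)=1$. The best convergence factor per step on a compact set $\Omega$ of eigenvalues is $e^{-g_\Omega(0)}$, where $g_\Omega$ is the Green function of the exterior of $\Omega$ \cite{ENV,DTT}. One therefore takes $\Omega$ as small as the spectrum allows. With sampling, a set that fits the spectrum tightly amplifies the noise. We find the exact price of this amplification.

\subsection{Our contribution}

Let $\lambda_i$ be the distinct positive eigenvalues of $AA^\top$, with multiplicities $n_i$. A separable sampling scheme (Section \ref{sec2}) assigns a weight $w_i$ to each of them. For DSGS the weight is $w_i=\|A\|_F^2n_i\lambda_i$. We charge $1$ for each sample and $\nu\ge0$ for each step, and we define
\begin{equation}\label{C}
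\C_\nu:=\inf_{\Omega}\ \frac{\nu+\int F\,d\mu_\Omega}{g_\Omega(0)},
\qquad F(z):=\sum_i\frac{w_i}{|z-\lambda_i|^2}.
\end{equation}
The infimum is over compact sets $\Omega\subset\mathbb C$, not necessarily connected, that surround the $\lambda_i$ and omit $0$. The measure $\mu_\Omega$ is the equilibrium measure of $\Omega$. We prove the following.
\begin{itemize}
\item[1.] Every method with prescribed coefficients pays at least $\C_\nu\log(1/\varepsilon)$ for root-mean-square accuracy $\varepsilon$ (Theorem \ref{lower}). The method may have unlimited memory, vary in time, and be tuned to $A$.
\item[2.] An explicit recurrence with periodic batch sizes pays $(\C_\nu+o(1))\log(1/\varepsilon)$ (Theorems \ref{upper} and \ref{exact}). Thus \eqref{C} is the exact complexity of each matrix, for every exchange rate between samples and steps.
\item[3.] If the transpose is observed with Gaussian noise, then in high dimension no adaptive or nonlinear algorithm improves the constant $\C_\nu$. This is so even when exact products with $A$ are free (Theorem \ref{adaptive}).
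\item[4.] For DSGS on Gaussian matrices we evaluate \eqref{C} in closed form (Theorem \ref{gauss}). Optimal momentum lowers the dependence on the condition number from $\kappa^2$ to $\kappa\log^2\kappa$, and both logarithms are necessary.
\end{itemize}

\subsection{Related work}

The gap between expected iterates and mean-square error already appears in the work of Loizou and Richt\'arik \cite{LR}. Bollapragada, Chen and Ward \cite{BCW} and Garg and Derezi\'nski \cite{GD} gave batch sizes that suffice for heavy ball acceleration. Morwani et al.\ \cite{MMNK} proved lower bounds for particular momentum methods. Accelerated schemes of Nesterov type were analyzed in \cite{LW,JKKNS}. Each of these results concerns a family of recurrences with a few parameters. We are not aware of an earlier exact optimum over all recurrences.

The closest work is that of Yarotsky \cite{Yar}. He identifies a \emph{stationary} stochastic gradient method with a contour in the plane and writes its total noise coefficient as a contour integral. For connected $\Omega$ and one-sided sampling, that integral is the term $\int F\,d\mu_\Omega$ in \eqref{C}. He also shows that contours with a corner accelerate problems with power-law spectra, and we borrow this idea in Theorem \ref{estimates}. What is new here is that this integral is a lower bound for \emph{every} method, that the bound is attained for disconnected sets as well, and that the optimal set can be certified and, in a basic case, computed. For a single eigenvalue, our bound parallels the signal-to-noise limit for feedback stabilization in \cite{BMF}.

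Lower bounds for exact matrix-vector products go back to Nemirovsky \cite{Nem}; see \cite{DEM} for randomized algorithms. The random rotation argument in the proof of Theorem \ref{adaptive} is standard in that literature; see for instance \cite{CDLLN}. Methods that store a sketch and apply it repeatedly, such as sketch-and-project \cite{GR} and recursive preconditioning \cite{DSi}, lie outside our model.

\subsection{Organization}
Section \ref{sec2} fixes notation and assumptions. Section \ref{sec3} describes the general method and gives the lower bounds. Section \ref{sec4} presents the optimal method, and Section \ref{sec5} treats particular sampling schemes. Section \ref{sec6} concludes. The proofs are collected in the Appendix.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The nonzero singular values of $A$, counted with multiplicity, are denoted by $\sigma_j$, and $\kappa:=\sigma_{\max}/\sigma_{\min}$. Put $K:=AA^\top$. Let $\lambda_1,\dots,\lambda_J$ be the distinct positive eigenvalues of $K$, with multiplicities $n_i$ and spectral projectors $\Pi_i$. The initial residual is $r^0:=Ax^0-b\in\Range(A)$.

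A \emph{batch of size $p>0$} is the random matrix $M^{(p)}:=p^{-1}(M_1+\dots+M_Z)$, built from independent copies of $M$. In a \emph{fixed} batch, $Z=p$ is an integer. In a \emph{Poisson} batch, $Z$ is an independent Poisson variable with mean $p$. In both cases $\E[M^{(p)}]=A^\top$, and $p$ is the expected number of samples. Define
\[
\mathcal V_i(u):=p\,\E\big\|\Pi_iA(M^{(p)}-A^\top)u\big\|^2
=\begin{cases}\E\|\Pi_iAMu\|^2,&\text{Poisson batch},\\
\E\|\Pi_iAMu\|^2-\lambda_i^2\|\Pi_iu\|^2,&\text{fixed batch}.\end{cases}
\]
Let $\rho_i$ and $w_i$ be positive numbers, and put $\|u\|_\rho^2:=\sum_i\rho_i\|\Pi_iu\|^2$.

\begin{assumption}\label{AL}
For all $i$ and all $u\in\Range(A)$, we have $w_i\|u\|_\rho^2\le\rho_i\mathcal V_i(u)<\infty$.
\end{assumption}
\begin{assumption}\label{AU}
Batches of every size $p>0$ are available, and $\rho_i\mathcal V_i(u)\le w_i\|u\|_\rho^2$ for all $i$ and all $u\in\Range(A)$.
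\end{assumption}

The lower bound uses only the first assumption, and the upper bound only the second. We call the sampling \emph{separable} when both hold with the same weights. Examples are given in Section \ref{sec5}.

A set $\Omega\subset\mathbb C$ is \emph{admissible} if it is a finite union of disjoint closed Jordan domains, is symmetric about $\R$, contains every $\lambda_i$ in its interior, and does not contain $0$. The infimum in \eqref{C} is taken over admissible sets. The Green function $g_\Omega$ has its pole at $\infty$ and is zero on $\Omega$. We use three standard facts \cite{Ran}.
\begin{itemize}
\item[(P1)] The equilibrium measure $\mu_\Omega=\Delta g_\Omega/(2\pi)$ is the harmonic measure of the exterior of $\Omega$ seen from $\infty$.
\item[(P2)] Let $P$ be a real polynomial of degree $d$ with $|P(\lambda_i)|<1<|P(0)|$ for all $i$ and with no critical point on $\{|P|=1\}$. We call such a polynomial \emph{admissible}. Then $\Omega=\{|P|\le1\}$ is admissible, $g_\Omega=d^{-1}\log^+|P|$, and
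\[
\int f\,d\mu_\Omega=\frac1{2\pi d}\int_0^{2\pi}\sum_{z:\,P(z)=e^{\ii\theta}}f(z)\,d\theta=\frac1{2\pi d}\int_{\partial\Omega}f\,|P'|\,|dz| .
\]
\item[(P3)] (Bernstein--Walsh) If $\deg P\le d$ and $|P|\le1$ on an admissible set $\Omega$, then $\log^+|P|\le d\,g_\Omega$. The largest value of $d^{-1}\log|P(0)|$ over such $P$ tends to $g_\Omega(0)$ as $d\to\infty$.
\end{itemize}

\section{The pseudoinverse-free method with general momentum}\label{sec3}

Algorithm \ref{alg1} allows each step to use any linear combination of the earlier directions. Its \emph{cost} is $\sum_{k=1}^N(p_k+\nu)$. The parameters may depend on $A$, but not on $r^0$ or on the samples.

\begin{algorithm}[htpb]
\caption{The pseudoinverse-free method with general momentum}\label{alg1}
\begin{algorithmic}
\Require $x^0\in\R^n$, a strictly lower triangular $L\in\R^{N\times N}$, vectors $c,\gamma\in\R^N$, and batch sizes $p_1,\dots,p_N$.
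\For{$k=1,\dots,N$}
\State Set $u^k=c_kr^0+A\sum_{j<k}L_{kj}v^j$.
\State Draw a fresh batch $M^{(p_k)}$ and set $v^k=M^{(p_k)}u^k$.
\EndFor
\Ensure $x=x^0+\sum_{j}\gamma_jv^j$.
\end{algorithmic}
\end{algorithm}

When $c_k=1$, the vector $u^k$ is the residual at $x^0+\sum_{j<k}L_{kj}v^j$. Hence the class contains \eqref{mpfr} with any schedule $(\alpha_k,\omega_k)$. It also contains schemes of Nesterov type, multiple momentum buffers, scheduled restarts, iterate averaging, and averages of independent runs. We say that a method is \emph{$\varepsilon$-accurate} if
\[
\E\|Ax-b\|^2\le\varepsilon^2\|r^0\|^2\qquad\text{for every }x^0\in\R^n.
\]

\subsection{Lower bound: Prescribed coefficients}

\begin{theorem}\label{lower}
Suppose that Assumption \ref{AL} holds, and let $0<\varepsilon<1$ and $\nu\ge0$. Every $\varepsilon$-accurate instance of Algorithm \ref{alg1} has cost at least $\C_\nu\log(1/\varepsilon)$.
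\end{theorem}

The proof feeds the output of the method back into its input. This produces a matrix whose eigenvalues are determined by a level set of the residual polynomial. A weighted Frobenius norm of this matrix is controlled by the total signal-to-noise ratio of the $N$ products, and Schur's inequality compares the two.

\subsection{Lower bound: Arbitrary algorithms}

Consider a \emph{noisy transpose} $M^{(p)}=A^\top+\tau p^{-1/2}\Xi$, where $\Xi$ is a standard Gaussian matrix and $p>0$. This sampling is separable, with $\rho_i=1$ and with $w_i$ equal to $\tau^2\lambda_i$ times the multiplicity of $\lambda_i$.

Fix $\lambda_i$, $n_i$ and $\tau_0>0$, and put $n_0:=\sum_in_i$. For an integer $\ell\ge1$, let $\Sigma$ be the diagonal matrix of order $\ell n_0$ in which $\sqrt{\lambda_i}$ occurs $\ell n_i$ times, and let $\tau^2=\tau_0^2/\ell$. Then $w_i=\tau_0^2n_i\lambda_i$, so $\C_\nu$ does not depend on $\ell$. Let $A=U\Sigma V^\top$, where $U,V$ are Haar orthogonal matrices, $b$ is a standard Gaussian vector, and $U,V,b$ are independent.

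An \emph{algorithm} is any randomized procedure that receives $b$, makes queries adaptively, and returns a vector $x$. It may ask for $Av$ at no cost. It may also ask for $M^{(p)}u$, with fresh noise, at cost $p+\nu$.

\begin{theorem}\label{adaptive}
Let $0<\delta\le\frac12$, and consider an algorithm that makes at most $\delta^2\ell/8-1$ queries in total. With probability at least $1-2Je^{-\delta^2\ell/8}$, the following holds for all $\varepsilon>0$: if $\|Ax-b\|\le\varepsilon\|b\|$, then the cost is at least
\[
(1-\delta)^2\,\C_\nu\log\frac1{3\sqrt{n_0}\,\varepsilon}.
\]
\end{theorem}

Some limit on the number of queries is necessary, since $\ell n_0$ free products reveal $A$. The method of the next section uses $O(\log(1/\varepsilon))$ queries, independently of $\ell$. So the constant $\C_\nu$ in Theorem \ref{adaptive} is sharp.

\section{Optimal momentum acceleration}\label{sec4}

Fix an admissible polynomial $P$ of degree $d$, and put $\Omega=\{|P|\le1\}$ and $\mu=\mu_\Omega$. Let $\mathcal L$ be the real Hilbert space of functions $f\in L^2(\mu)$ with $f(\bar z)=\overline{f(z)}$, with inner product $\langle f,g\rangle=\int f\bar g\,d\mu$. For $k\ge-1$, let $\Hh_k\subset\mathcal L$ be the closure of the real rational functions that are $O(|z|^k)$ at $\infty$ and have all their finite poles in the interior of $\Omega$.

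\begin{lemma}\label{basis}
For $k\ge0$, the space $\Hh_k$ is the direct sum of $\Hh_{-1}$ and the real polynomials of degree at most $k$. Unit vectors $e_k\in\Hh_k$ orthogonal to $\Hh_{k-1}$ can be chosen so that
\[
e_{k+d}=Pe_k\quad(k\ge0),\qquad \sum_{k=0}^{d-1}|e_k|^2=d\quad\mu\text{-a.e.}
\]
The polynomial part $\varphi_k$ of $e_k$ has degree $k$, and $\sum_k\varphi_k(\lambda_i)^2<\infty$ for each $i$. The numbers $H_{kj}:=\langle ze_k,e_j\rangle$ satisfy $H_{k,k+1}\ne0$, and there are constants $\chi_k$ such that
\begin{equation}\label{rec}
\sum_{j=0}^{k+1}H_{kj}\varphi_j(z)=z\varphi_k(z)+\chi_k .
\end{equation}
\end{lemma}

Relation \eqref{rec} is a periodic analogue of the Faber recurrence used in semi-iterative methods \cite{ENV}. Running it with sampled products gives Algorithm \ref{alg2}, which is an instance of Algorithm \ref{alg1}.

\begin{algorithm}[htpb]
\caption{The pseudoinverse-free method with lemniscate momentum}\label{alg2}
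\begin{algorithmic}
\Require $x^0\in\R^n$, an admissible $P$ of degree $d$, $\delta>0$, and a number of periods $\ell$. Set $y^0=0$.
\For{$k=0,\dots,\ell d-1$}
\State Set $u^k=\varphi_k(0)r^0+Ay^k$ and $p_k=(1+\delta)\int F|e_k|^2\,d\mu$.
\State Draw a fresh batch and set $y^{k+1}=H_{k,k+1}^{-1}\big(M^{(p_k)}u^k-\sum_{j\le k}H_{kj}y^j\big)$.
\EndFor
\Ensure $x=x^0+P(0)^{-\ell}\sum_{k=0}^{\ell d}\langle P^\ell,e_k\rangle\,y^k$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of residuals: Optimal rate}

\begin{theorem}\label{upper}
Suppose that Assumption \ref{AU} holds. Algorithm \ref{alg2} has cost $\ell d\big(\nu+(1+\delta)\int F\,d\mu\big)$, and its output satisfies
\[
\E\|Ax-b\|^2\le c_0\,|P(0)|^{-2\ell}\,\|r^0\|^2 .
\]
The constant $c_0$ depends only on $P$, $\delta$ and the numbers $\lambda_i,\rho_i$.
\end{theorem}

Combining the two bounds gives the main result.

\begin{theorem}\label{exact}
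Let $\operatorname{cost}_\nu(\varepsilon)$ be the infimum of the costs of the $\varepsilon$-accurate instances of Algorithm \ref{alg1}. Under Assumption \ref{AU}, $\operatorname{cost}_\nu(\varepsilon)\le(\C_\nu+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. If the sampling is separable, then
\[
\lim_{\varepsilon\to0}\frac{\operatorname{cost}_\nu(\varepsilon)}{\log(1/\varepsilon)}
=\inf_{0<\varepsilon<1}\frac{\operatorname{cost}_\nu(\varepsilon)}{\log(1/\varepsilon)}=\C_\nu .
\]
\end{theorem}

\begin{remark}\label{round}
A Poisson batch of size $p_k$ may be replaced by a fixed batch of size $\lceil p_k\rceil$. This does not increase the variance, and it adds at most $1$ to the cost of each step. So the upper bound holds for fixed batches with $\C_{\nu+1}$ in place of $\C_\nu$.
\end{remark}

\subsection{Estimating the optimal rate}

Each admissible set gives an upper bound on $\C_\nu$. Lower bounds come from subharmonic functions on the Riemann sphere $\widehat{\mathbb C}$, where we set $F(\infty)=0$.

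\begin{lemma}\label{dual}
Let $c>0$, and let $h$ be subharmonic on $\widehat{\mathbb C}\setminus\{\lambda_1,\dots,\lambda_J\}$. Suppose that $h\le F+\nu$, that $h(\infty)=0$, and that $h(z)\le c\log|z|+O(1)$ near $0$. Then $\C_\nu\ge c$.
\end{lemma}

\begin{theorem}\label{estimates}
There is an absolute constant $c_1$ such that
\[
2\sum_i\frac{w_i}{\lambda_i^2}\ \le\ \C_\nu\ \le\ c_1\Big(\nu\kappa+\frac{\log(2\kappa)}{\sigma_{\min}}\sum_i\frac{w_i}{\lambda_i^{3/2}}\Big).
\]
\end{theorem}

\section{Special cases and new efficient methods}\label{sec5}

Table \ref{tab} lists the weights of several schemes from the framework \eqref{mpfr}. We write $\mathbf e_j$ for coordinate vectors, and $s\in\R^m$, $t\in\R^n$ for independent standard Gaussian vectors.

\begin{table}[htpb]
\caption{Weights for Poisson batches. The last column is the factor by which $w_i$ is multiplied to satisfy Assumption \ref{AU}. The conditions on $A$ in the first two rows are stated in the text.}\label{tab}
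\centering\small
\begin{tabular}{lcccc}
\hline
Scheme&$M$&$\rho_i$&$w_i$ in Assumption \ref{AL}&Factor\\
\hline
DSGS&$\|A\|_F^2\,\mathbf e_j\mathbf e_l^\top/a_{lj}$&$1$&$\|A\|_F^2n_i\lambda_i$&$1$\\
RK&$mA^\top\mathbf e_l\mathbf e_l^\top$&$1$&$n_i\lambda_i^2$&$1$\\
Two-sided Gaussian&$tt^\top A^\top ss^\top$&$1$&$\|A\|_F^2n_i\lambda_i$&$1+8\|A\|^2/\|A\|_F^2$\\
Gaussian Kaczmarz&$A^\top ss^\top$&$1$&$n_i\lambda_i^2$&$1+2/n_i$\\
Gaussian least-squares&$tt^\top A^\top$&$\lambda_i$&$n_i\lambda_i^2$&$1+2/n_i$\\
\hline
\end{tabular}
\end{table}

\subsection{Doubly stochastic Gauss-Seidel with optimal momentum}

The pair $(l,j)$ is drawn with probability $a_{lj}^2/\|A\|_F^2$. Therefore
\[
\E\|\Pi_iAMu\|^2=\|A\|_F^2\sum_{(l,j):\,a_{lj}\ne0}u_l^2\,\|\Pi_iA\mathbf e_j\|^2\le\|A\|_F^2n_i\lambda_i\|u\|^2 ,
\]
with equality if $A$ has no zero entry. Assumption \ref{AU} thus holds for Poisson batches and every $A$, and Theorem \ref{exact} gives the exact complexity of every matrix without zero entries. For fixed batches on such a matrix, Assumption \ref{AL} holds with weights $(\|A\|_F^2-\|A\|^2)n_i\lambda_i$. The lower bound then loses at most the factor $1-\|A\|^2/\|A\|_F^2$.

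Theorem \ref{estimates} gives
\[
2\|A\|_F^2\sum_j\frac1{\sigma_j^2}\ \le\ \C_0\ \le\ c_1\log(2\kappa)\,\frac{\|A\|_F^2}{\sigma_{\min}}\sum_j\frac1{\sigma_j}.
\]
The corresponding guarantee in \cite{RHRL,HX} is $2n\|A\|_F^2/\sigma_{\min}^2$ for full column rank, and $2\|A\|_F^4/\sigma_{\min}^4$ otherwise. For Gaussian matrices, which are among the test problems of \cite{HX}, the constant can be computed exactly.

\begin{theorem}\label{gauss}
Let $A\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, and let $n\to\infty$ with $n/m\to y\in(0,1)$. Let $q>0$ be the unique solution of
\begin{equation}\label{qeq}
\frac4\pi\int_0^\infty\operatorname{arsinh}\Big(\frac{\sqrt{1+t^2}}{2q}\Big)\frac{dt}{1+t^2}=\log\frac1y .
\end{equation}
Then, for the DSGS weights and every fixed $\nu\ge0$, almost surely
\[
\frac{\C_\nu}{n^2}\longrightarrow\mathfrak c(y):=\frac1{2\pi y}\int_0^\infty\bigg(\sqrt{1+\frac{4q^2}{1+t^2}}-1\bigg)dt .
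\]
As $y\to1$, we have $\mathfrak c(y)\sim\kappa_y\log^2\kappa_y/(2\pi^2)$, where $\kappa_y=(1+\sqrt y)/(1-\sqrt y)$ is the limiting condition number.
\end{theorem}

Here $\|A\|^2/\|A\|_F^2\to0$. By Remark \ref{round}, the same limit is therefore the optimal complexity for fixed batches.

\begin{remark}
Heavy ball momentum does not give this gain, for the same reason as in the one-sided case \cite{MMNK}. Let $A$ have no zero entry and rank at least two. Suppose that \eqref{mpfr}, with DSGS sampling, $x^1=x^0$, $\alpha>0$ and $0\le\omega<1$, converges linearly in mean square for all $x^0$. The squared responses of an eigenvalue $\lambda$ to a unit noise impulse sum to
\[
\frac{\alpha(1+\omega)}{(1-\omega)\lambda(2+2\omega-\alpha\lambda)}\ge\frac{\alpha}{2(1-\omega)\lambda}.
\]
Summing $\E\|Ax^k-b\|^2$ over $k$ then forces $\alpha\operatorname{rank}(A)(\|A\|_F^2-\|A\|^2)<2(1-\omega)$. The characteristic roots for $\lambda=\sigma_{\min}^2$ satisfy $(1-z_1)(1-z_2)=\alpha\lambda$ and $1-\omega=1-z_1z_2\le|1-z_1|+|1-z_2|$. Hence
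\[
1-\max(|z_1|,|z_2|)\le\frac{2\alpha\sigma_{\min}^2}{1-\omega}\le\frac{4\sigma_{\min}^2}{\operatorname{rank}(A)(\|A\|_F^2-\|A\|^2)} .
\]
In the setting of Theorem \ref{gauss}, this means at least of order $n^2\kappa_y^2$ samples per unit of $\log(1/\varepsilon)$.
\end{remark}

\subsection{Randomized Kaczmarz and average consensus}

Suppose that every $\Pi_i$ has constant diagonal. This holds for the incidence matrix of a cycle, or of any edge-transitive graph, where RK is pairwise gossip. The rows of $A$ then have equal norms, $l$ is uniform, and
\[
\E\|\Pi_iAMu\|^2=m\lambda_i^2\sum_lu_l^2(\Pi_i)_{ll}=n_i\lambda_i^2\|u\|^2.
\]
So Poisson batches are separable, and Theorem \ref{exact} gives the exact optimum.

\subsection{Gaussian sampling}

For symmetric $B$ we have $\E[(s^\top u)^2s^\top Bs]=\|u\|^2\operatorname{Tr}B+2u^\top Bu$. For the last three rows of Table \ref{tab}, the quantity $\E\|\Pi_iAMu\|^2$ therefore equals, in order,
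\begin{gather*}
n_i\lambda_i\big(\|A\|_F^2\|u\|^2+2u^\top Ku\big)+2\lambda_i^2\big(n_i\|u\|^2+2\|\Pi_iu\|^2\big),\\
\lambda_i^2\big(n_i\|u\|^2+2\|\Pi_iu\|^2\big),\qquad
n_i\lambda_i\,u^\top Ku+2\lambda_i^2\|\Pi_iu\|^2 .
\end{gather*}
The entries of the table follow, and Assumption \ref{AL} holds for fixed batches too. For the one-sided schemes, \eqref{C} gives the optimal complexity of every matrix within the factor $1+2/\min_in_i\le3$. For the two-sided scheme, the factor tends to $1$ as the stable rank $\|A\|_F^2/\|A\|^2$ grows.

\section{Concluding remarks}\label{sec6}

For separable sampling, the classical rate $g_\Omega(0)$ per step has an exact price of $\int F\,d\mu_\Omega$ samples per step. Optimal momentum amounts to choosing $\Omega$ with the best ratio of price to rate.

Our cost counts samples and steps. It does not count the work of evaluating a long recurrence, and the optimal coefficients require knowledge of the spectrum. It would be useful to know how much is lost with bounded memory, and whether the coefficients can be learned during the iteration. We also leave open the exact constant for non-separable sampling and for inconsistent systems.

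\section{Appendix. Proof of the main results}

For $L,c,\gamma$ as in Algorithm \ref{alg1}, define
\[
s(z)=(I-zL)^{-1}c,\quad G(z)=(I-zL)^{-1}L,\quad o(z)^\top=\gamma^\top(I-zL)^{-1},\quad Q(z)=1+z\gamma^\top s(z).
\]
Since $L$ is nilpotent, these are real polynomials in $z$, and $\deg Q\le N$. Write $Av^j=Ku^j+\xi^j$. Solving the recursion of Algorithm \ref{alg1} on each eigenspace gives
\begin{equation}\label{expand}
\begin{aligned}
\Pi_iu^k&=s_k(\lambda_i)\Pi_ir^0+\sum_{j<k}G_{kj}(\lambda_i)\Pi_i\xi^j,\\
\Pi_i(Ax-b)&=Q(\lambda_i)\Pi_ir^0+\sum_jo_j(\lambda_i)\Pi_i\xi^j .
\end{aligned}
\end{equation}
Both lower bounds rest on the following deterministic lemma.

\begin{lemma}\label{key}
Let $0<R<1$. Let $\beta_i>0$ and $Y_{ji}>0$ satisfy
\begin{equation}\label{small}
\beta_iQ(\lambda_i)^2+\sum_jo_j(\lambda_i)^2Y_{ji}<R^2\beta_i\qquad(1\le i\le J),
\end{equation}
and put
\begin{equation}\label{X}
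X_{ki}:=\beta_is_k(\lambda_i)^2+\sum_{j<k}G_{kj}(\lambda_i)^2Y_{ji}.
\end{equation}
Then
\[
\nu N+\sum_{k=1}^N\sum_{i=1}^Jw_i\frac{X_{ki}}{Y_{ki}}\ \ge\ \C_\nu\log\frac1R .
\]
\end{lemma}

\begin{proof}
Since $|Q(\lambda_i)|<R<1=Q(0)$, the degree $d$ of $Q$ is positive. The inequalities \eqref{small} are strict, so we may decrease $R$ slightly and assume that $Q/R$ is admissible. Let $\Omega=\{|Q|\le R\}$.

For $t=Re^{\ii\theta}$ put $L_t:=L+c\gamma^\top/(t-1)$. The matrix determinant lemma gives
\[
\det(I-zL_t)=1-\frac{z\gamma^\top s(z)}{t-1}=\frac{t-Q(z)}{t-1}.
\]
So the nonzero eigenvalues of $L_t$ are the reciprocals of the roots of $Q(z)=t$, with multiplicity.

Fix $i$ and write $\lambda=\lambda_i$. Since $Q(\lambda)\ne t$, we may define
\[
G_t:=(I-\lambda L_t)^{-1}L_t=\lambda^{-1}\big[(I-\lambda L_t)^{-1}-I\big].
\]
Its nonzero eigenvalues are the numbers $1/(z-\lambda)$ with $Q(z)=t$. By the Sherman--Morrison formula,
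\[
G_t=G(\lambda)+\frac{s(\lambda)o(\lambda)^\top}{t-Q(\lambda)} .
\]
Schur's inequality bounds the sum of the squared moduli of the eigenvalues by the squared Frobenius norm. Apply it to $D^{-1}G_tD$, where $D=\operatorname{diag}(\sqrt{Y_{ji}})_j$:
\[
\sum_{z:\,Q(z)=t}\frac1{|z-\lambda|^2}\le\sum_{k,j}\Big|G_{kj}(\lambda)+\frac{s_k(\lambda)o_j(\lambda)}{t-Q(\lambda)}\Big|^2\frac{Y_{ji}}{Y_{ki}} .
\]
Now average over $\theta$. The function $1/(t-Q(\lambda))$ has mean $0$ and mean square $1/(R^2-Q(\lambda)^2)$. Using (P2) on the left and then \eqref{small} on the right, we get
\[
d\int\frac{d\mu_\Omega}{|z-\lambda|^2}\le\sum_k\frac1{Y_{ki}}\bigg(\sum_jG_{kj}(\lambda)^2Y_{ji}+s_k(\lambda)^2\,\frac{\sum_jo_j(\lambda)^2Y_{ji}}{R^2-Q(\lambda)^2}\bigg)\le\sum_k\frac{X_{ki}}{Y_{ki}} .
\]
Multiply by $w_i$, sum over $i$, and use $N\ge d$. The left side of the claim is then at least
\[
d\Big(\nu+\int F\,d\mu_\Omega\Big)\ge\C_\nu\,d\,g_\Omega(0)=\C_\nu\log\frac1R.\qedhere
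\]
\end{proof}

\subsection{Proof of Theorems \ref{lower} and \ref{adaptive}}

\begin{proof}[Proof of Theorem \ref{lower}]
For $\beta\in[0,\infty)^J$ and $\eta\ge0$, define $X_{ki}$ and $Y_{ki}$ recursively in $k$ by \eqref{X} and
\begin{equation}\label{Y}
Y_{ki}:=\frac{w_i}{\rho_ip_k}\Big(\eta+\sum_l\rho_lX_{kl}\Big).
\end{equation}
Take $\eta=0$ first. The left side of \eqref{small} is then $(T\beta)_i$ for a $J\times J$ matrix $T$ with nonnegative entries.

Choose $x^0$ with $\|\Pi_ir^0\|^2=\beta_i$ for all $i$. The $\xi^j$ are martingale differences, so the terms on the right of \eqref{expand} are orthogonal in $L^2$. Assumption \ref{AL} gives $\E\|\Pi_i\xi^k\|^2\ge w_i\E\|u^k\|_\rho^2/(\rho_ip_k)$. By induction on $k$,
\[
\E\|\Pi_iu^k\|^2\ge X_{ki},\qquad\E\|\Pi_i\xi^k\|^2\ge Y_{ki}.
\]
Hence $\sum_i(T\beta)_i\le\E\|Ax-b\|^2\le\varepsilon^2\sum_i\beta_i$. So $T$ has $\ell^1$ operator norm at most $\varepsilon^2$.

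Let $\varepsilon<R<1$, and take $\beta=\sum_{l\ge0}R^{-2l}T^l\mathbf 1$. Then $\beta>0$ and $T\beta=R^2(\beta-\mathbf 1)$, so \eqref{small} holds. By continuity it still holds for a small $\eta>0$, and then all $Y_{ki}$ are positive. By \eqref{Y}, we have $\sum_iw_iX_{ki}/Y_{ki}\le p_k$. Lemma \ref{key} now gives $\sum_k(p_k+\nu)\ge\C_\nu\log(1/R)$. Finally let $R\downarrow\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Condition on the internal randomness of the algorithm, and discard zero queries. Put $r^0=-b$, and regard $x$ as one more query to $A$. Call $b$, the queries to the transpose and the answers from $A$ \emph{left} vectors. Call the queries to $A$ and the answers from the transpose \emph{right} vectors. A hat denotes multiplication by $U^\top$ for a left vector and by $V^\top$ for a right vector.

The answer to the $j$-th transpose query $(u^j,p_j)$ satisfies
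\[
\hat v^j=\Sigma\hat u^j+\tau p_j^{-1/2}\|u^j\|\,g^j ,
\]
where $g^j$ is standard Gaussian and independent of $U$, $V$ and the past. Likewise, $\hat b$ is standard Gaussian and independent of $U,V$.

\emph{Step 1: reduction to linear combinations.}
Reveal the vectors one at a time, both with and without hats. Each revelation is either fresh noise or the image of a known vector under $U^{\pm1}$ or $V^{\pm1}$. Consequently, given the revealed data, $U$ and $V$ remain independent and uniform among the orthogonal matrices consistent with these data.

The hat of a new query is therefore a linear combination of the earlier hatted vectors on the same side and of a uniformly random unit vector orthogonal to them. On an enlarged probability space, we write this unit vector as the normalized projection of a fresh standard Gaussian vector $\eta^l$. Altogether we have at most $\delta^2\ell/4$ independent standard Gaussian vectors $\hat b,g^j,\eta^l$. We pad this list to the fixed length $\lfloor\delta^2\ell/4\rfloor$.

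By induction, every hatted right vector is a combination of the $\hat v^j$ and $\eta^l$ drawn so far. Hence
\[
\hat u^k=c_k\hat r^0+\sum_{j<k}L_{kj}\Sigma\hat v^j+\cdots,\qquad
U^\top(Ax-b)=\hat r^0+\sum_j\gamma_j\Sigma\hat v^j+\cdots,
\]
where $L,c,\gamma$ are random and the dots are combinations of the $\eta^l$ and $\Sigma\eta^l$. Let $\Pi_i$ now denote the spectral projectors of $\Sigma^2$. Then \eqref{expand} holds for the hatted vectors with $\xi^j=\tau p_j^{-1/2}\|u^j\|\Sigma g^j$, up to added combinations of the $\Pi_i\eta^l$.

\emph{Step 2: a pathwise bound.}
All singular values of a $D\times k$ standard Gaussian matrix with $k\le D$ lie within $\sqrt k+t$ of $\sqrt D$, with probability at least $1-2e^{-t^2/2}$ \cite{DSz}. Apply this with $t=\delta\sqrt\ell/2$ to the projections of our Gaussian vectors on each eigenspace. With the probability stated in the theorem, the singular values on the $i$-th eigenspace lie in $[1-\delta,1+\delta]\sqrt{\ell n_i}$ for every $i$. We work on this event.

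Put $\beta_i=\ell n_i$ and $Y_{ji}=w_i\|u^j\|^2/p_j$, and define $X_{ki}$ by \eqref{X}. Then $\|\Pi_i\hat u^k\|^2\ge(1-\delta)^2X_{ki}$, and so
\[
\sum_iw_i\frac{X_{ki}}{Y_{ki}}=\frac{p_k}{\|u^k\|^2}\sum_iX_{ki}\le\frac{p_k}{(1-\delta)^2}.
\]
In the same way, if $\|Ax-b\|\le\varepsilon\|b\|$, the left side of \eqref{small} is at most
\[
\frac{\|Ax-b\|^2}{(1-\delta)^2}\le\frac{(1+\delta)^2}{(1-\delta)^2}\,\varepsilon^2\ell n_0\le9n_0\varepsilon^2\beta_i .
\]
If $3\sqrt{n_0}\,\varepsilon\ge1$, there is nothing to prove. Otherwise apply Lemma \ref{key} to the realized coefficients and let $R\downarrow3\sqrt{n_0}\,\varepsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{basis} and Theorems \ref{upper} and \ref{exact}}

\begin{proof}[Proof of Lemma \ref{basis}]
By (P2), $\mu$ is comparable to arclength on $\partial\Omega$. For real $\lambda$ in the interior of $\Omega$, the Cauchy integral
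\[
f\longmapsto\frac1{2\pi\ii}\oint_{\partial\Omega}\frac{f(z)}{z-\lambda}\,dz
\]
is thus a bounded functional on $\mathcal L$. It evaluates polynomials at $\lambda$. It vanishes on $\Hh_{-1}$, because for the generating rational functions the integrand is holomorphic outside $\Omega$ and is $O(|z|^{-2})$. So $\Hh_{-1}$ contains no nonzero polynomial.

The sum of $\Hh_{-1}$ and the polynomials of degree at most $k$ is closed and contains the generators of $\Hh_k$. This proves the direct sum decomposition, and it shows that $\deg\varphi_k=k$. The functional above maps $e_k$ to $\varphi_k(\lambda)$, so Bessel's inequality gives $\sum_k\varphi_k(\lambda)^2<\infty$.

Multiplication by $P$ is an isometry of $\mathcal L$. The zeros of $P$ lie in the interior of $\Omega$, so $P\Hh_k=\Hh_{k+d}$ for $k\ge-1$. We may therefore take $e_{k+d}=Pe_k$.

For $0\le j,k<d$ and $l\ge0$, we now have $\langle P^le_j,e_k\rangle=\delta_{l0}\delta_{jk}$. By (P2), the Hermitian matrix function
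\[
\theta\longmapsto\frac1d\sum_{z:\,P(z)=e^{\ii\theta}}e_j(z)\overline{e_k(z)}
\]
has the same Fourier coefficients as the identity matrix. Hence, for almost every $\theta$, the $d\times d$ matrix $\big(e_j(z)/\sqrt d\,\big)_{j,z}$ is unitary. Its columns have norm one, which means $\sum_{j<d}|e_j(z)|^2=d$.

Finally, $ze_k\in\Hh_{k+1}$, so
\begin{equation}\label{hess}
ze_k-\sum_{j=0}^{k+1}H_{kj}e_j\in\Hh_{-1}.
\end{equation}
Since $z\Hh_{-1}\subset\Hh_0$, the polynomial part of $ze_k$ is $z\varphi_k$ plus a constant. This gives \eqref{rec}, and comparing degrees gives $H_{k,k+1}\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The formula for the cost follows from Lemma \ref{basis}, since $|e_{k+d}|=|e_k|$ on $\partial\Omega$.

Put $N=\ell d$, $u^N=\varphi_N(0)r^0+Ay^N$ and $\xi^k=A(M^{(p_k)}-A^\top)u^k$. By the update rule and \eqref{rec} at $z=0$,
\begin{equation}\label{urec}
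\sum_{j=0}^{k+1}H_{kj}u^j=Ku^k+\chi_kr^0+\xi^k,\qquad u^0=\varphi_0r^0 .
\end{equation}
For $\lambda\in\{\lambda_i\}$, let $\Gamma_{kl}(\lambda):=\langle e_k/(z-\lambda),e_l\rangle$. Division by $z-\lambda$ maps $\Hh_k$ into $\Hh_{k-1}$ for $k\geq0$, and it maps $\Hh_{-1}$ into itself. In particular $\Gamma_{kl}=0$ for $l\ge k$. Divide \eqref{hess} by $z-\lambda$ and take the inner product with $e_l$:
\[
\sum_{j=0}^{k+1}H_{kj}\Gamma_{jl}(\lambda)=\lambda\Gamma_{kl}(\lambda)+\delta_{kl}.
\]
Together with \eqref{rec}, this shows that the unique solution of \eqref{urec} is
\[
\Pi_iu^k=\varphi_k(\lambda_i)\Pi_ir^0+\sum_{l<k}\Gamma_{kl}(\lambda_i)\Pi_i\xi^l .
\]
Since $\Gamma_{kl}(\lambda)=\langle e_k,e_l/(\bar z-\lambda)\rangle$, Bessel's inequality gives
\[
\sum_iw_i\sum_k\Gamma_{kl}(\lambda_i)^2\le\int F|e_l|^2\,d\mu=\frac{p_l}{1+\delta}.
\]

Let $S=\sum_{k=0}^N\E\|u^k\|_\rho^2$ and $B=\max_i\sum_k\varphi_k(\lambda_i)^2$. The $\xi^l$ are martingale differences, and $\rho_i\E\|\Pi_i\xi^l\|^2\le w_i\E\|u^l\|_\rho^2/p_l$ by Assumption \ref{AU}. Therefore
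\[
S\le B\|r^0\|_\rho^2+\frac{S}{1+\delta},\qquad\text{that is,}\qquad S\le(1+\delta^{-1})B\|r^0\|_\rho^2 .
\]

Let $b_k=\langle P^\ell,e_k\rangle$, so that $\sum_kb_k^2\le1$. Since $P^\ell\in\Hh_N$, taking polynomial parts gives $P^\ell=\sum_{k\le N}b_k\varphi_k$. Evaluating at $0$, we find
\[
Ax-b=P(0)^{-\ell}\sum_{k\le N}b_ku^k.
\]
The Cauchy--Schwarz inequality yields $\E\|Ax-b\|_\rho^2\le|P(0)|^{-2\ell}S$. The theorem follows with $c_0=(1+\delta^{-1})B\max_i\rho_i/\min_i\rho_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
In Theorem \ref{upper} we have $\log|P(0)|=d\,g_\Omega(0)$, and $\delta>0$ is arbitrary. In view of Theorem \ref{lower}, it remains to show that the sets $\{|P|\le1\}$ with $P$ admissible give the same infimum in \eqref{C} as all admissible sets.

For any admissible $\Omega$, the function $g_\Omega$ vanishes near the poles of $F$, and $F=O(|z|^{-2})$ at $\infty$. So (P1) and Green's identity give
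\begin{equation}\label{area}
\int F\,d\mu_\Omega=\frac1{2\pi}\iint_{\mathbb C}g_\Omega\,\Delta F,\qquad\Delta F=4\sum_i\frac{w_i}{|z-\lambda_i|^4}>0 .
\end{equation}
Fix $\Omega$. By (P3), there are polynomials $P_d$ of degree $d'\le d$ with $|P_d|\le1$ on $\Omega$, $P_d(0)>0$, and $d^{-1}\log P_d(0)\to g_\Omega(0)$. Replacing $P_d(z)$ by $\frac12\big(P_d(z)+\overline{P_d(\bar z)}\big)$ makes them real. Multiplying by a suitable constant in $(\frac12,1)$ then makes them admissible for large $d$.

Let $\Omega_d=\{|P_d|\le1\}$. Then $d'g_{\Omega_d}=\log^+|P_d|\le d\,g_\Omega$, so \eqref{area} yields
\[
\frac{\nu+\int F\,d\mu_{\Omega_d}}{g_{\Omega_d}(0)}\le\frac{d\,\big(\nu+\int F\,d\mu_\Omega\big)}{\log P_d(0)}\longrightarrow\frac{\nu+\int F\,d\mu_\Omega}{g_\Omega(0)} .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{dual} and Theorem \ref{estimates}}

\begin{proof}[Proof of Lemma \ref{dual}]
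Let $\Omega$ be admissible, and let $g$ be the Green function of $\widehat{\mathbb C}\setminus\Omega$ with pole at $0$. By the symmetry of Green functions, $g(\infty)=g_\Omega(0)$. The function $h+cg$ is bounded above near $0$, so it extends to a subharmonic function on $\widehat{\mathbb C}\setminus\Omega$. Its upper limits on $\partial\Omega$ are at most $F+\nu$. Evaluating at $\infty$ and using (P1) gives $c\,g_\Omega(0)\le\nu+\int F\,d\mu_\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{estimates}]
Put $t_i=\lambda_i/(\lambda_i-z)$ and
\[
h=\sum_i\frac{w_i}{\lambda_i^{2}}\big(2\operatorname{Re}t_i+\log|1-t_i|^2\big).
\]
Since $\log|1-t|^2\le|1-t|^2-1=|t|^2-2\operatorname{Re}t$, we have $h\le F$. Also $1-t_i=z/(z-\lambda_i)$. Lemma \ref{dual} therefore applies with $c=2\sum_iw_i/\lambda_i^2$.

For the upper bound, put $\lambda_-=\sigma_{\min}^2/2$, $\lambda_+=2\sigma_{\max}^2$ and $\theta=1/\log(4\kappa^2)<\pi/2$. Let $T(z)=(z-\lambda_-)/(z-\lambda_+)$, and let $\Omega$ be the closed lens on which $|\arg(-T)|\le\theta$. Set $\beta=\pi/(2\pi-2\theta)$, so that $\frac12\le\beta\le\min(1,\frac12+\theta)$.

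The map $T^\beta$ sends the exterior of $\Omega$ conformally onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $s_0=(4\kappa^2)^{-\beta}\ge1/(2e\kappa)$. Hence
\[
g_\Omega(0)=\log\frac{1+s_0}{1-s_0}\ge\frac1{e\kappa}.
\]
Moreover, under $\mu_\Omega$ the variable $x=|T|$ has density $\frac{2\beta}\pi x^{\beta-1}/(1+x^{2\beta})\le x^{-1/2}$.

For $\lambda\in\{\lambda_i\}$, put $x_0=(\lambda-\lambda_-)/(\lambda_+-\lambda)\in[\lambda/(2\lambda_+),1]$. On $\partial\Omega$ we have
\[
\frac1{|z-\lambda|}=\frac{|T-1|}{(\lambda_+-\lambda)|T+x_0|}\le\frac2{\lambda_+}\Big(1+\frac2{|T+x_0|}\Big),\qquad|T+x_0|^2=x^2-2xx_0\cos\theta+x_0^2 .
\]
Furthermore,
\[
\int_0^\infty\frac{x^{-1/2}\,dx}{x^2-2xx_0\cos\theta+x_0^2}=\frac{\pi\,x_0^{-3/2}}{2\sin(\theta/2)} .
\]
So $\int|z-\lambda|^{-2}d\mu_\Omega$ is at most an absolute constant times $\theta^{-1}\sigma_{\max}^{-1}\lambda^{-3/2}$. Substituting these bounds in \eqref{C} completes the proof.
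\end{proof}

\subsection{Proof of Theorem \ref{gauss}}

We construct a set and a certificate for Lemma \ref{dual} that give the same value. The certificate solves an obstacle problem of the kind that describes Hele-Shaw flow \cite{HS}, but no result from that theory is needed.

\begin{proof}[Proof of Theorem \ref{gauss}]
The left side of \eqref{qeq} decreases continuously from $\infty$ to $0$ as $q$ increases, so $q$ is well defined.

\emph{Step 1: the limit of $F$.}
The constant $\C_\nu$ is unchanged when $A$ is scaled, so we replace $A$ by $A/\sqrt m$. By the Marchenko--Pastur and Bai--Yin theorems \cite{BS}, the following hold almost surely. First, $\|A\|_F^2/n\to1$. Second, the extreme $\lambda_i$ converge to the endpoints of $I_y=[(1-\sqrt y)^2,(1+\sqrt y)^2]$. Third, the measure $n^{-1}\sum_in_i\lambda_i\delta_{\lambda_i}$ converges weakly to the semicircle law on $I_y$.

Parametrize $\widehat{\mathbb C}\setminus I_y$ by
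\[
z=1+y-\sqrt y\,(\zeta+\zeta^{-1}),\qquad|\zeta|<1.
\]
Then $z=\infty$ corresponds to $\zeta=0$, and $z=0$ corresponds to $\zeta_0:=\sqrt y$. The Stieltjes transform of the semicircle law on $[-2,2]$ at $\zeta+\zeta^{-1}$ equals $\zeta$. Taking imaginary parts in this identity, we obtain
\begin{equation}\label{Flim}
\frac{F}{n^2}\longrightarrow\frac{\Phi(\zeta)}y,\qquad\Phi(\zeta):=\frac{|\zeta|^2}{1-|\zeta|^2}.
\end{equation}
The convergence is locally uniform in the disc, together with all derivatives in $\zeta$. Note that $\Delta\Phi\ge4$.

\emph{Step 2: the extremal domain.}
Let
\[
a(t):=\operatorname{arsinh}\frac{\sqrt{1+t^2}}{2q}=\log\frac{\sqrt{1+t^2}}q+\log\frac{1+\sqrt{1+4q^2/(1+t^2)}}2 .
\]
The last term is even and real-analytic on $\R\cup\{\infty\}$. So it equals $\operatorname{Re}B(\ii t)$ for a function $B$ that is real on the positive axis and holomorphic near the closed right half-plane, including $\infty$. Put $f(s)=qe^{-B(s)}/(1+s)$. Then $|f(\ii t)|=e^{-a(t)}$. The Poisson formula and \eqref{qeq} give $f(1)=\zeta_0$.

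The function $\psi(s)=-sf'(s)/f(s)$ is holomorphic on the closed half-plane, including $\infty$, and
\[
\operatorname{Re}\psi(\ii t)=ta'(t)=\frac{t^2}{\sqrt{(1+t^2)(1+4q^2+t^2)}}\in[0,1).
\]
Hence $0<\operatorname{Re}\psi<1$ in the open half-plane. The derivative of $\arg f(s)$ with respect to $\arg s$ is $-\operatorname{Re}\psi$. It follows that $-\pi/2<\arg f(s)<0$ whenever $0<\arg s\le\pi/2$.

Since $|f(\ii t)|$ decreases strictly to $0$ as $|t|$ grows, $f$ maps the extended imaginary axis injectively onto a Jordan curve through $0$. Thus $f$ maps the half-plane conformally onto a Jordan domain $D$ that is symmetric about $\R$ and whose closure lies in the unit disc. Every circle centered at $0$ that meets $D$ does so in a single arc, symmetric about the positive axis.

The curve $\partial D$ is analytic. Indeed, $\psi(\ii t)\ne0$ for $t\ne0$, the Hopf lemma gives $\psi'(0)\ne0$, and the zero of $f$ at $\infty$ is simple.

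Write $\zeta=e^{\varrho+\ii\theta}$. At the boundary point $\zeta=f(\ii t)$ we have
\begin{equation}\label{Phi}
\Phi=\frac12\bigg(\sqrt{1+\frac{4q^2}{1+t^2}}-1\bigg),\qquad\partial_\varrho\Phi=\frac1{2\sinh^2a(t)}=\frac{2q^2}{1+t^2}.
\end{equation}
Integration by parts and the Poisson formula give
\begin{equation}\label{cval}
y\,\mathfrak c(y)=\frac1{2\pi}\int_\R\Phi(f(\ii t))\,dt=\frac{q^2}\pi\int_\R\frac{ta'(t)}{1+t^2}\,dt=q^2\psi(1).
\end{equation}

\emph{Step 3: the lower bound.}
Define $h_0$ on $\overline D\setminus\{\zeta_0\}$ by
\[
h_0(f(s))=\operatorname{Re}\int_\infty^s\frac{2q^2}{1-\sigma^2}\,\frac{f'(\sigma)}{f(\sigma)}\,d\sigma .
\]
The residue at $\sigma=1$ is the real number $q^2\psi(1)$. So $h_0$ is single-valued and harmonic. By \eqref{cval}, we have $h_0=y\,\mathfrak c(y)\log|\zeta-\zeta_0|+O(1)$ near $\zeta_0$. Moreover,
\[
\partial_\varrho h_0-\ii\,\partial_\theta h_0=\frac{2q^2}{1-s^2}.
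\]
By \eqref{Phi}, the functions $h_0$ and $\Phi$ have the same gradient on $\partial D$. Both vanish at $\zeta=0$. Hence $W:=\Phi-h_0$ vanishes on $\partial D$ together with its gradient.

Inside $D$ we have $\partial_\theta W=\operatorname{Im}\frac{2q^2}{1-s^2}$. This has the sign of $\operatorname{Im}s$, which is opposite to the sign of $\theta$. So $W$ decreases to $0$ along each circular arc of $D$ as $|\theta|$ increases. Therefore $W\ge0$.

Extend $W$ by zero outside $D$, and regard it as a function on the $z$-sphere. Away from $\zeta_0$ it is $C^1$, and its distributional Laplacian in $\zeta$ is $\mathbf 1_D\Delta\Phi$. Fix $\delta\in(0,1)$ and put
\[
h:=F-(1-\delta)\frac{n^2}y\,W .
\]
By \eqref{Flim}, we have $\Delta F\ge(1-\delta)n^2y^{-1}\Delta\Phi$ on $\overline D$ for large $n$. So $h$ is subharmonic away from the $\lambda_i$. Also $h\le F$ and $h(\infty)=0$. Lemma \ref{dual} gives $\C_\nu\ge(1-\delta)n^2\mathfrak c(y)$ for all large $n$.

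\emph{Step 4: the upper bound.}
For small $\eta>0$, the translate $D-\eta$ contains $0$ and $\zeta_0$, and its closure lies in the unit disc. Let $\Omega_\eta$ be the complement of its image in the $z$-sphere. This set is admissible for large $n$.

Let $s_\eta=f^{-1}(\eta)$ and $s'_\eta=f^{-1}(\zeta_0+\eta)$. As $\eta\to0$, we have $s_\eta\sim q/\eta$ and $s'_\eta\to1$. By conformal invariance,
\[
g_{\Omega_\eta}(0)=\log\frac{s_\eta+s'_\eta}{s_\eta-s'_\eta}\sim\frac2{s_\eta},\qquad
\int\Phi\,d\mu_{\Omega_\eta}=\frac1\pi\int_\R\Phi(f(\ii t)-\eta)\,\frac{s_\eta\,dt}{s_\eta^2+t^2}.
\]
The function $\sqrt\Phi$ is locally Lipschitz, so $\Phi(f-\eta)\le(1+\delta)\Phi(f)+O_\delta(\eta^2)$. By \eqref{cval},
\[
\int\Phi\,d\mu_{\Omega_\eta}\le\frac{2(1+\delta)\,y\,\mathfrak c(y)}{s_\eta}+O_\delta(\eta^2).
\]
Use $\Omega_\eta$ in \eqref{C}. Let $n\to\infty$ and apply \eqref{Flim}, then let $\eta\to0$, and finally let $\delta\to0$. This gives $\limsup\C_\nu/n^2\le\mathfrak c(y)$.

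\emph{Step 5: the limit $y\to1$.}
Here $q\to\infty$. Splitting both integrals at $t=q$ gives
\[
\log\frac1y=\frac{2\log q+O(1)}{\pi q},\qquad\mathfrak c(y)=\frac{q\log q+O(q)}{\pi y}.
\]
Since $\log(1/y)\sim4/\kappa_y$, the first relation gives $q\sim\kappa_y\log\kappa_y/(2\pi)$. The second then gives $\mathfrak c(y)\sim\kappa_y\log^2\kappa_y/(2\pi^2)$.
\end{proof}

\end{document}
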